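\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Hierarchical Solomonoff Induction on Datasets:\\
When the Domain of the Hyperprior Does Not Matter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Solomonoff Induction (HSI) models a dataset by drawing one machine from a hyperprior and sampling every string from that machine. Young proved that, on a single string, all enumerations of semimeasures containing every universal mixture yield the same class of priors.

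We extend this equivalence to datasets. For every $n$, all computable lists of machines containing every universal machine yield exactly the same priors on datasets of at most $n$ strings, and an algorithm translates hyperpriors between the lists. The proof uses a density condition which, for arbitrary real hyperpriors, is necessary and sufficient at every $n\ge2$. For these $n$, Young's hypothesis alone guarantees translation relative to an oracle precisely when the oracle computes $\emptyset''$. On a single string, we replace that hypothesis by a necessary and sufficient one. The bound on the size of the dataset cannot be removed.
\end{abstract}

\section{Introduction}
A definition of an ideal predictor involves arbitrary choices, and one would like to know which of them affect its predictions. Solomonoff Induction, or SolInd~\citep{Solomonoff1964}, requires a universal Turing machine (UTM). \citet{Wood2013} showed that varying this machine produces exactly the universal mixtures of enumerable semimeasures.

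The HSI of \citet{Young2026} requires a list of machines, its \emph{domain}, and a hyperprior on that list. Young's main theorem says that any enumeration containing every universal mixture again produces exactly the universal mixtures as the hyperprior varies.

That theorem concerns a single string, whereas the purpose of HSI is to learn from several. Its proof uses the fact that a mixture of semimeasures is itself a semimeasure, so that an entire hyperprior can be replaced by one entry of the list. This is no longer available for two strings, since a mixture of product distributions is usually not a product. Young asserts that the domain is also immaterial on datasets (Section~5.2 of that paper), but does not prove an equality of joint priors.

We prove that \textbf{the equivalence holds exactly on datasets of any bounded size}. It holds for every computable list of machines containing all UTMs, and more generally for every \emph{certifiably dense} enumeration (Theorem~\ref{thm:datasets}). In particular, a hyperprior on UTMs alone can reproduce every prediction of a hyperprior on all machines, after every training set up to a prescribed size.

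We also determine how far the hypotheses can be relaxed. For one string we characterise the enumerations satisfying Young's conclusion; they need not contain any universal mixture (Theorem~\ref{thm:single}). For two or more strings and arbitrary real hyperpriors, density is the exact condition (Theorem~\ref{thm:necessary}). If we know only that every universal mixture occurs somewhere in the enumeration, the oracle needed in the worst case is exactly $\emptyset''$ (Theorem~\ref{thm:oracle}).

\section{Setup}

\subsection{Preliminaries and Notation}
Indices range over $\mathbb{N}=\{1,2,\dots\}$. Like \citet{Young2026}, we compare semimeasures only on nonempty strings, so \emph{string} means a nonempty finite binary string. A \emph{semimeasure} is a nonnegative function $\rho$ on strings with $\rho(0)+\rho(1)\le1$ and $\rho(x0)+\rho(x1)\le\rho(x)$. A real function is \emph{enumerable} if it is computably approximable from below, and $\M$ is the set of enumerable semimeasures. An \emph{enumeration} is a sequence $\nu=\{\nu_i\}$ of semimeasures such that $(i,x)\mapsto\nu_i(x)$ is enumerable. It may have repetitions and need not exhaust $\M$. For sets, we abbreviate `computably enumerable' to c.e.

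For a monotone machine $T$, let $P_T(x)$ be the probability that its output on uniformly random input begins with $x$. Fix a standard numbering $\{T_e\}$ of these machines and put $\mu_e=P_{T_e}$. We use Levin's theorem in its uniform form: $\mu=\{\mu_e\}$ enumerates $\M$, and from a program approximating $\rho\in\M$ from below one can compute $e$ with $\mu_e=\rho$ (\citealp{Zvonkin1970}; see the construction in \citealp[Theorem~1.4]{Sterkenburg2017}). By padding machines, we obtain for each enumeration $\nu$ a strictly increasing computable function $g$ with
\begin{equation}\label{eq:g}
\nu_i=\mu_{g(i)}.
\end{equation}

A \emph{tolerance} is a sequence $\varepsilon$ of positive reals, and $|a|\le\varepsilon$ means $|a_j|\le\varepsilon_j$ for all $j$. We write $\one_j$ for the $j$th unit sequence.

\subsection{Universal Mixtures and Universal Machines}
A \emph{hyperprior} is a sequence of positive reals with sum at most $1$. A \emph{universal mixture} is a sum $\sum_iv_i\nu_i$ in which $\nu$ enumerates all of $\M$ and $v$ is an enumerable hyperprior. These form the class $\Un_\xi$. We fix one of them, $\xi_0=\sum_e2^{-e}\mu_e$, and an index $j_0$ with $\mu_{j_0}=\xi_0$.

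The following facts are known; see \citet[Lemma~1]{Leike2015}, \citet[Proposition~2.3]{Sterkenburg2017} and the proof of Young's theorem.

\begin{lemma}\label{lem:mix}
Let $\xi\in\Un_\xi$ and $\sigma\in\M$.
\begin{enumerate}
\item[(a)] For every sufficiently small rational $t>0$, there is $\rho\in\M$ with $\xi=t\sigma+(1-t)\rho$.
\item[(b)] For every rational $t\in(0,1]$, we have $t\xi+(1-t)\sigma\in\Un_\xi$.
\item[(c)] There is an enumerable hyperprior $w$ with $\xi=\sum_ew_e\mu_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an occurrence of $\sigma$ in the sum defining $\xi$. For (a), subtract $t$ from its weight and divide all weights by $1-t$. For (b), multiply all weights by $t$ and add $1-t$ to that of $\sigma$. For (c), use (a) to write $\xi=t\xi_0+(1-t)\mu_j$, and collect coefficients.
\end{proof}

A \emph{UTM} is a machine $U$ such that $U(p(i)s)=V_i(s)$ for some computable list $\{V_i\}$ of all machines and some computable prefix-free code $p$. One explicit family of UTMs will suffice for us.

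\begin{lemma}\label{lem:utm}
There is a computable family of UTMs $U_{e,k}$ with
\begin{equation}\label{eq:utm}
P_{U_{e,k}}=\mu_e+2^{-k}(\mu_{j_0}-\mu_e).
\end{equation}
These semimeasures are exactly the universal mixtures.
\end{lemma}
\begin{proof}
The machine $U_{e,k}$ reads $k$ bits. If they are not all zero, it runs $T_e$ on the remaining input. Otherwise it reads a word $1^{j-1}0$ and runs $T_j$ on the remaining input. It is a UTM with semimeasure $(1-2^{-k})\mu_e+2^{-k}\xi_0$. The last assertion follows from Lemma~\ref{lem:mix}(a) and (b).
\end{proof}

\subsection{Hierarchical Solomonoff Induction}
A \emph{dataset} $X$ is a finite tuple of strings, with repetitions allowed. The HSI prior with domain $\nu$ and hyperprior $v$ is
\[
P_{v,\nu}(X)=\sum_iv_i\prod_{x\in X}\nu_i(x).
\]
Young's unnormalised prediction for $x$ after training on $X$ is $P_{v,\nu}(X,x)$.

Let $\Cl^n_\nu$ be the class of restrictions of $P_{v,\nu}$ to datasets with $1\le|X|\le n$, as $v$ ranges over enumerable hyperpriors. The lengths of the strings are not bounded. We write $\Cl^n_\nu[A]$ if $v$ need only be enumerable relative to an oracle $A$, and $\Cl^n_\nu[\R]$ if $v$ is arbitrary. The semimeasures themselves never use an oracle. For the domain $\mu$ of all machines, we call these classes $\Un^n$, $\Un^n[A]$ and $\Un^n[\R]$.

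Lemma~\ref{lem:mix}(c) gives $\Un^1=\Un_\xi$. In this notation, Theorem~3.1 of \citet{Young2026} states that $\Cl^1_\nu=\Un^1$ whenever $\nu$ contains every universal mixture.

\section{Equivalence of Hyperprior Domains}

\subsection{Definition}
An \emph{identity} for $\nu$ is a triple $(i,e,a)$, where $a$ is a finitely supported real sequence and
\begin{equation}\label{eq:identity}
\nu_i=\mu_e+\sum_ja_j\mu_j.
\end{equation}
A set of identities is \emph{dense} if, for every $e$ and every tolerance $\varepsilon$, it contains some $(i,e,a)$ with $|a|\le\varepsilon$. We call $\nu$
\begin{itemize}
\item \textbf{dense} if the set of all its identities is dense;
\item \textbf{certifiably dense} if it has a dense c.e.\ set of identities with rational coefficients.
\end{itemize}
The second notion relativises to an oracle $A$ by allowing the set to be c.e.\ in $A$.

By Lemma~\ref{lem:utm}, an enumeration containing every universal mixture is dense: use $a=2^{-k}(\one_{j_0}-\one_e)$ with $k$ large. If it comes from a computable list of machines containing every $U_{e,k}$, it is certifiably dense, because we can search the list for these machines.

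\subsection{Equivalence on Single Sequences}
We begin with $n=1$, where the conditions involve only combinations of the $\nu_i$.

\begin{theorem}\label{thm:single}
Let $\nu$ be any enumeration.
\begin{enumerate}
\item[(a)] $\Cl^1_\nu\subseteq\Un_\xi$ if and only if some finite rational convex combination of the $\nu_i$ is a universal mixture.
\item[(b)] $\Cl^1_\nu\supseteq\Un_\xi$ if and only if every universal mixture has the form $\sum_ib_i\nu_i$, with $b$ enumerable, $b_i\ge0$ and $\sum_ib_i\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\zeta=\sum_i2^{-i}\nu_i\in\M$.

(a) Suppose that the rational convex combination $\sigma=\sum_{i\le N}p_i\nu_i$ is a universal mixture, and set $p_i=0$ for $i>N$. Given an enumerable hyperprior $v$, choose a rational $t$ with $0<t<\min_{i\le N}v_i$. The weights $(v_i-tp_i)/(1-t)$ define some $\rho\in\M$, and $\sum_iv_i\nu_i=t\sigma+(1-t)\rho$ is a universal mixture by Lemma~\ref{lem:mix}(b).

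Conversely, suppose that $\Cl^1_\nu\subseteq\Un_\xi$. Then $\xi=\sum_i3\cdot4^{-i}\nu_i$ is a universal mixture, so $\xi=t\zeta+(1-t)\rho$ for some rational $t\in(0,1)$ and $\rho\in\M$. Choose $N$ with $3\cdot2^{-N}\le t/2$. We have
\[
\sum_{i\le N}3\cdot4^{-i}\nu_i
=\frac12\xi+\frac{1-t}{2}\rho+\Bigl(\frac t2\zeta-\sum_{i>N}3\cdot4^{-i}\nu_i\Bigr).
\]
The bracket is a combination of the $\nu_i$ with computable nonnegative coefficients summing to $t/2-4^{-N}$. The coefficients on each side therefore sum to $1-4^{-N}$. After division by this number, the left side is a finite rational convex combination, and the right side is a universal mixture by Lemma~\ref{lem:mix}(b).

(b) Necessity is immediate. For sufficiency we follow Young's argument. Given $\xi\in\Un_\xi$, Lemma~\ref{lem:mix} yields
\[
\xi=t\,\frac{\zeta+\xi_0}{2}+(1-t)\rho=\frac t2\zeta+\Bigl(1-\frac t2\Bigr)\xi'
\]
with $\xi'\in\Un_\xi$. Write $\xi'=\sum_ib_i\nu_i$. Then $v_i=t2^{-i-1}+(1-t/2)b_i$ is an enumerable hyperprior representing $\xi$.
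\end{proof}

Young's theorem is the case of the next corollary in which each combination has one term.

\begin{corollary}
If every universal mixture is a finite rational convex combination of the $\nu_i$, then $\Cl^1_\nu=\Un_\xi$.
\end{corollary}

For example, let $\rho|_b$ agree with $\rho$ on strings beginning with the bit $b$ and vanish elsewhere, and let $\nu$ list all $\mu_e|_b$. No member of $\nu$ is even positive on all strings. However, each $\xi\in\Un_\xi$ has $\xi(0)+\xi(1)<1$, by Lemma~\ref{lem:mix}(a) with $\sigma=0$. Taking rationals $q_b>\xi(b)$ with $q_0+q_1=1$, we get $\xi=\sum_bq_b(\xi|_b/q_b)$, so $\Cl^1_\nu=\Un_\xi$. The same domain fails for pairs, since it gives the dataset $(0,1)$ probability zero.

\subsection{Equivalence on Datasets}
Fix $n$. For a real function $f$ on strings, define
\[
\phi(f)(X)=\prod_{x\in X}f(x)\qquad(0\le|X|\le n).
\]
We include the empty dataset, where $\phi(f)=1$, to keep track of total weight. For a finitely supported sequence $c$, put $\Phi(c)=\sum_lc_l\phi(\mu_l)$.

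Our plan is to move weight from each $\mu_e$ to a nearby $\nu_i$, and to cancel the error exactly by small changes to other weights. The first lemma cancels it using arbitrary machines.

\begin{lemma}\label{lem:interp}
To each $e$ and each finitely supported $a$ one can assign a finitely supported $c(e,a)$ such that:
\begin{enumerate}
\item[(a)] $\phi\bigl(\mu_e+\sum_ja_j\mu_j\bigr)=\phi(\mu_e)+\Phi(c(e,a))$;
\item[(b)] if $a$ is rational, then $c(e,a)$ is rational and computable from $e$ and $a$;
\item[(c)] for each $e$ and tolerance $\eta$, there is a tolerance $\varepsilon$ such that $|a|\le\varepsilon$ implies $|c(e,a)|\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $e$. For $m\ge1$ and $b=(b_0,\dots,b_m)\in\R^{m+1}$, let $f_b=b_0\mu_e+\sum_{j=1}^mb_j\mu_j$. Consider the grid
\[
Z_m=\Bigl\{\frac{r}{n(m+1)}:r=0,\dots,n\Bigr\}^{m+1}.
\]
The coordinates of any $z\in Z_m$ are nonnegative rationals with sum at most $1$. Thus $f_z\in\M$, and we can compute an index $h(m,z)$ for it. For each $X$, the value $\phi(f_b)(X)$ is a polynomial in $b$ of degree at most $n$. Lagrange interpolation in each coordinate gives
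\[
\phi(f_b)=\sum_{z\in Z_m}\Lambda_z(b)\,\phi(\mu_{h(m,z)}),
\]
where the $\Lambda_z$ are explicit rational polynomials independent of $X$. Define
\[
c(e,a)=\sum_{m\ge1}\sum_{z\in Z_m}
\bigl(\Lambda_z(1,a_1,\dots,a_m)-\Lambda_z(1,a_1,\dots,a_{m-1},0)\bigr)\one_{h(m,z)}.
\]
The $m$th term vanishes when $a_m=0$, so the sum is finite and (b) holds. The image of the $m$th term under $\Phi$ is
\[
\phi\Bigl(\mu_e+\sum_{j\le m}a_j\mu_j\Bigr)-\phi\Bigl(\mu_e+\sum_{j<m}a_j\mu_j\Bigr),
\]
so (a) follows by telescoping.

For (c), let $C_m$ bound $|\partial\Lambda_z/\partial b_m|$ on $[-1,1]^{m+1}$ for all $z\in Z_m$. Choose $\varepsilon_m\in(0,1]$ such that $C_m\varepsilon_m\le2^{-m}\eta_{h(m,z)}/|Z_m|$ for every $z\in Z_m$. If $|a|\le\varepsilon$, the $m$th term contributes at most $2^{-m}\eta_l$ in absolute value to coordinate $l$. Summing over $m$ proves (c).
\end{proof}

The second lemma cancels the error using only members of the domain.

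\begin{lemma}\label{lem:exchange}
Let $\nu$ be dense. For every $e$ and tolerance $u$, there are an index $i$ and a finitely supported $d$ with $|d|\le u$ and
\begin{equation}\label{eq:exchange}
\phi(\mu_e)=\phi(\nu_i)+\sum_kd_k\phi(\nu_k).
\end{equation}
If $\nu$ is certifiably dense and $u$ is a computable sequence of rationals, then $i$ and a rational $d$ can be computed from $e$ and a program for $u$.
\end{lemma}
\begin{proof}
Let $R$ be a dense set of identities and $E$ the vector space of finitely supported sequences. In the certifiable case, take $R$ to be c.e.\ and rational, and work over $\mathbb{Q}$. Otherwise work over $\R$. Let $N\subseteq E$ be the span of the vectors
\[
\one_{g(i)}-\one_e-c(e,a),\qquad(i,e,a)\in R,
\]
and write $\equiv$ for congruence modulo $N$. By \eqref{eq:g} and Lemma~\ref{lem:interp}(a), $\Phi$ vanishes on $N$. By density and Lemma~\ref{lem:interp}(c), for every $e$ and tolerance $\eta$ there are $i$ and $c\in E$ with
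\begin{equation}\label{eq:near}
\one_e\equiv\one_{g(i)}+c,\qquad|c|\le\eta.
\end{equation}

We claim that $N$ and the vectors $\one_{g(k)}$ together span $E$. Otherwise some linear functional $L$ vanishes on all of them and has $L(\one_e)=1$ for some $e$. Apply \eqref{eq:near} with $\eta_l=2^{-l-1}/(1+|L(\one_l)|)$. Then $1=L(c)\le1/2$, a contradiction.

Hence, for each $l$, there is a finite sum with $\one_l\equiv\sum_kp_{lk}\one_{g(k)}$. Choose $\eta_l>0$ such that $\eta_l|p_{lk}|\le2^{-l}u_k$ for all $k$. Apply \eqref{eq:near} with this tolerance, and set $d_k=\sum_lc_lp_{lk}$. Then $d$ is finitely supported, and
\begin{equation}\label{eq:search}
|d|\le u,\qquad\one_e-\one_{g(i)}-\sum_kd_k\one_{g(k)}\in N.
\end{equation}
Applying $\Phi$ gives \eqref{eq:exchange}.

In the certifiable case $N$ is c.e., so \eqref{eq:search} is a c.e.\ condition on the finite object $(i,d)$. We have shown that a rational solution exists, so a search finds one.
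\end{proof}

We can now prove the main result. The corrections $d_k$ have both signs, and subtracting an enumerable quantity can destroy enumerability. We therefore move weight in rational pieces, with tolerances small enough that the total correction is computable.

\begin{theorem}\label{thm:datasets}
If $\nu$ is certifiably dense, then $\Cl^n_\nu=\Un^n$ for every $n$. In either direction, a program enumerating the new hyperprior can be computed from $n$ and a program enumerating the old one, and the total weight is preserved.

If $\nu$ is certifiably dense relative to $A$, then $\Cl^n_\nu[A]=\Un^n[A]$ for every $n$. If $\nu$ is dense, then $\Cl^n_\nu[\R]=\Un^n[\R]$ for every $n$.
\end{theorem}
\begin{proof}
We first show that $\Un^n\subseteq\Cl^n_\nu$. Let $w$ be an enumerable hyperprior on $\mu$. By waiting for positive approximations, compute rationals $u_k$ with $0<2u_k<w_{g(k)}$. Reserve $2u_k$ from each $w_{g(k)}$. The range of $g$ is decidable, so the remaining weights are enumerable. Listing their increments gives computable sequences of indices $e_s$ and rationals $q_s\in[0,1]$ such that, coordinatewise,
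\[
w=\sum_k2u_k\one_{g(k)}+\sum_sq_s\one_{e_s}.
\]
For each $s$, apply Lemma~\ref{lem:exchange} to $e_s$ and the tolerance $2^{-s}u$, obtaining $i_s$ and $d^s$. Put
\[
v_k=2u_k+\sum_{s:\,i_s=k}q_s+\sum_sq_sd^s_k.
\]
The $s$th term of the last series has absolute value at most $2^{-s}u_k$. That series is therefore computable uniformly in $k$, and has absolute value at most $u_k$. So $v$ is enumerable and $v_k\ge u_k>0$. By \eqref{eq:exchange},
\[
\sum_kv_k\phi(\nu_k)
=\sum_k2u_k\phi(\mu_{g(k)})+\sum_sq_s\phi(\mu_{e_s})
=\sum_ew_e\phi(\mu_e).
\]
The rearrangement is valid because $u$ and $q$ are summable and all the values of $\phi$ involved lie in $[0,1]$. Evaluating on the empty dataset gives $\sum_kv_k=\sum_ew_e\le1$. Thus $v$ is the required hyperprior.

Next we show that $\Cl^n_\nu\subseteq\Un^n$. Here the task is to give every machine positive weight. Let $v$ be an enumerable hyperprior on $\nu$, and compute rationals $u_k$ with $0<2u_k<v_k$. By Lemma~\ref{lem:exchange}, we can compute for each $e$ a finite rational expansion
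\[
\phi(\mu_e)=\sum_kp_{ek}\phi(\nu_k).
\]
Compute a rational $t_e>0$ with $t_e|p_{ek}|\le2^{-e}u_k$ for all $k$, and set
\[
v'_k=v_k-\sum_et_ep_{ek},\qquad w=\sum_et_e\one_e+\sum_kv'_k\one_{g(k)}.
\]
As before, the correction to $v_k$ is uniformly computable and has absolute value at most $u_k$. Hence $v'$ and $w$ are positive and enumerable. Absolute convergence gives $\sum_ew_e\phi(\mu_e)=\sum_kv_k\phi(\nu_k)$, and the empty dataset again shows that the total weights agree.

All these steps, including both lemmas, are uniform in $n$ and relativise to $A$. If we drop the requirements of computability and rationality, they use only density, which proves the last assertion.
\end{proof}

The theorem applies to the domains used in Young's definition of HSI.

\begin{corollary}\label{cor:machines}
Every computable list of machines that contains all UTMs yields the class $\Un^n$ for every $n$. So does the list $\{U_{e,k}\}$, which contains only UTMs.
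\end{corollary}

Since the joint priors agree, one translation serves all training sets up to the chosen size.

\begin{corollary}\label{cor:trained}
Take two lists as in Corollary~\ref{cor:machines}. From $n$ and an enumerable hyperprior on the first, one can effectively obtain an enumerable hyperprior on the second that makes identical predictions after every training set of fewer than $n$ strings. If the first hyperprior is a computable probability distribution, so is the second.
\end{corollary}
The last assertion holds because an enumerable nonnegative sequence with sum $1$ is computable.

\subsection{Sharpness}
We now ask whether density, certification and the size bound are needed. Density is forced by the fact that datasets of size two reveal the variance of the hyperprior.

Let $V$ be the real linear span of $\M$. A \emph{test} is a functional $L(f)=\sum_x\gamma_xf(x)$ on $V$ with finitely many nonzero $\gamma_x$.

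\begin{lemma}\label{lem:variance}
Let $Q=\sum_rL_r^2$ be a countable sum of squares of tests that is finite on $V$, and let $\mu_e\ne0$. There is a hyperprior $w$ with the following property: if $P_{w,\mu}$ agrees with some $P_{v,\nu}$ on datasets of sizes $1$ and $2$, then $Q(\nu_i-\mu_e)\le1$ for some $i$. If $j\mapsto Q(\mu_j-\mu_e)$ has a computable upper bound, then $w$ can be chosen computable.
\end{lemma}
\begin{proof}
Choose a string $x$ and a rational $\kappa$ with $0<\kappa\le\mu_e(x)/2$. For $j\ne e$, choose a positive rational $w_j\le2^{-j-1}$ with $w_jQ(\mu_j-\mu_e)\le2^{-j}\kappa$. Put $w_e=1-\sum_{j\ne e}w_j\ge1/2$. Given a computable upper bound, this can be done computably.

Suppose that the priors agree on sizes $1$ and $2$. Then every test $L$ has the same first and second moments under $v$ and $w$. Expanding the squares gives
\[
\sum_iv_iL(\nu_i-\mu_e)^2-\sum_jw_jL(\mu_j-\mu_e)^2
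=\Bigl(\sum_iv_i-1\Bigr)L(\mu_e)^2\le0.
\]
Summing over the tests $L_r$, we obtain
\[
\sum_iv_iQ(\nu_i-\mu_e)\le\kappa\le P_{w,\mu}(x)=P_{v,\nu}(x)\le\sum_iv_i.
\]
So the numbers $Q(\nu_i-\mu_e)$ cannot all exceed $1$.
\end{proof}

\begin{theorem}\label{thm:necessary}
Let $\nu$ be any enumeration and let $n\ge2$.
\begin{enumerate}
\item[(a)] $\Cl^n_\nu[\R]=\Un^n[\R]$ if and only if $\nu$ is dense.
\item[(b)] If $\Cl^n_\nu=\Un^n$, then for every $e$ and every computable rational tolerance $\varepsilon$, equation \eqref{eq:identity} holds for some $i$ and some absolutely summable $a$ with $|a|\le\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency in (a) is part of Theorem~\ref{thm:datasets}. For the remaining claims, fix $e$ and $\varepsilon$. It is enough to treat $\mu_e\ne0$. Indeed, if $\mu_e=0$, we may pick $\mu_j\ne0$ and a positive rational $\tau\le\min(1,\varepsilon_j/2)$, and approximate $\tau\mu_j$ within the tolerance $\varepsilon/2$.

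(a) We construct a basis $\{f_r\}$ of $V$ and tests $L_r$ such that $L_r(f_s)$ is $1$ if $r=s$ and $0$ otherwise. Given the first $r-1$ of each, take the first $\mu_j$ outside the span of $f_1,\dots,f_{r-1}$ and set
\[
f_r=\mu_j-\sum_{s<r}L_s(\mu_j)f_s,\qquad
L_r(f)=\frac{f(x)-\sum_{s<r}f_s(x)L_s(f)}{f_r(x)},
\]
where $x$ is any string with $f_r(x)\ne0$. The required relations follow by induction. Thus every $f\in V$ equals the finite sum $\sum_rL_r(f)f_r$.

Write $f_r$ as a finite sum $\sum_jp_{rj}\mu_j$, and choose $\delta_r>0$ with $\delta_r|p_{rj}|\le2^{-r}\varepsilon_j$ for all $j$. Then $Q=\sum_r(L_r/\delta_r)^2$ is finite on $V$. If the two classes are equal, Lemma~\ref{lem:variance} gives an $i$ such that $|L_r(\nu_i-\mu_e)|\le\delta_r$ for all $r$. The sequence $a_j=\sum_rL_r(\nu_i-\mu_e)p_{rj}$ is finitely supported and satisfies both \eqref{eq:identity} and $|a|\le\varepsilon$.

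(b) We may assume $\varepsilon_j\le2^{-j}$. For each string $x$, let $k_x=(\varepsilon_j\mu_j(x))_j\in\ell^2$, and let $\Pi$ be the orthogonal projection onto the closed span of these vectors. The Gram--Schmidt process gives an orthonormal basis of that span consisting of finite sums $o_r=\sum_x\gamma_{rx}k_x$. Put $L_r(f)=\sum_x\gamma_{rx}f(x)$ and $Q=\sum_rL_r^2$.

For a finite sum $f=\sum_jb_j\mu_j$, let $y=(b_j/\varepsilon_j)_j$. Then $f(x)=\langle y,k_x\rangle$, so $L_r(f)=\langle y,o_r\rangle$ and $Q(f)=\|\Pi y\|^2\le\|y\|^2$. In particular $Q(\mu_j-\mu_e)\le\varepsilon_j^{-2}+\varepsilon_e^{-2}$, which is a computable bound. Lemma~\ref{lem:variance} now gives an $i$ such that $f=\nu_i-\mu_e$ has $\|\Pi y\|\le1$. Since $f(x)=\langle\Pi y,k_x\rangle$ for all $x$, we may take $a_j=\varepsilon_j(\Pi y)_j$.
\end{proof}

The condition in (a) does not depend on $n$.

\begin{corollary}
If $\Cl^2_\nu[\R]=\Un^2[\R]$, then $\Cl^n_\nu[\R]=\Un^n[\R]$ for every $n$.
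\end{corollary}

An enumeration may contain every universal mixture while giving us no way to locate one. Young's theorem shows that this is harmless for one string. For more strings it has an exact computational cost.

\begin{theorem}\label{thm:oracle}
For every $n\ge2$ and every oracle $A$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Cl^n_\nu[A]=\Un^n[A]$ for every enumeration $\nu$ containing all universal mixtures;
\item[(b)] $A$ computes $\emptyset''$.
\end{enumerate}
When (b) fails, (a) fails for one fixed enumeration of all of $\M$.
\end{theorem}
\begin{proof}
Assume (b). The relation $\nu_i=P_{U_{e,k}}$ is $\Pi^0_2$, so $A$ decides it. By Lemma~\ref{lem:utm}, any $\nu$ as in (a) is certifiably dense relative to $A$, and Theorem~\ref{thm:datasets} applies.

For the converse, we hide each semimeasure at indices so large that any bound on them computes $\emptyset''$. Let $\{W_p\}$ be the standard list of c.e.\ sets, each receiving finitely many elements per stage. Let $F(e)$ be the least $j\ge1$ such that no finite set among $W_1,\dots,W_e$ receives a new element after stage $j$. Then $F$ is nondecreasing. The relation $j\ge F(e)$ is $\Pi^0_2$, as it says that each of these sets is infinite or receives nothing after stage $j$.

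Every function $G\ge F$ computes $\emptyset''$. First, $G$ computes $\emptyset'$: given a computation, find $p$ such that $W_p$ is a singleton if it halts and is empty otherwise, and inspect stage $G(p)$. Second, any $W_p$ is finite exactly when it receives nothing after stage $G(p)$, which $G$ can now decide. Finiteness of $W_p$ is $\Sigma^0_2$-complete.

\emph{The enumeration.} Since $j\ge F(e)$ is $\Pi^0_2$, there are uniformly c.e.\ sets $S_{e,j}$ that are infinite exactly when $j\ge F(e)$. Let $\mu_e^s$ be the semimeasure of $T_e$ stopped after $s$ steps, and put
\[
\nu_{e,j}=\sup\{\mu_e^s:s\in S_{e,j}\},
\]
with value $0$ if $S_{e,j}$ is empty. This is an enumeration indexed by pairs. Call $(e,j)$ \emph{live} if $j\ge F(e)$, and \emph{dead} otherwise. For a live pair $\nu_{e,j}=\mu_e$, so $\nu$ contains all of $\M$. For a dead pair, $\nu_{e,j}$ vanishes on all sufficiently long strings.

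\emph{The prior.} Let $x_k=1^k0$. These strings are pairwise incomparable, so $\sum_k\mu_e(x_k)\le1$. Divide $\mathbb{N}$ into consecutive blocks $I_r$ of sizes $K_r=r^22^{r+2}$, and put $\beta_r=2^{-r-1}/K_r$. Give each $\mu_e$ weight $4^{-e}$. For each $k\in I_r$, add weight $\beta_r$ to an index of the point mass on $x_k0^\infty$, choosing these indices to increase computably with $k$. This defines a computable hyperprior $w$ of total weight $5/6$. For $k\in I_r$, the prior $P=P_{w,\mu}$ satisfies
\[
P(x_k,x_k)=\beta_r+\sum_e4^{-e}\mu_e(x_k)^2,\qquad
P(x_k0^l,x_k0^l)\ge\beta_r\quad\text{for all }l.
\]

Suppose that a hyperprior $v$ on $\nu$, enumerable in $A$, reproduces $P$ on datasets of size two. By dominated convergence, the contribution of dead pairs to $P(x_k0^l,x_k0^l)$ tends to $0$ as $l\to\infty$. Semimeasures do not increase along extensions, so live pairs contribute at least $\beta_r$ to $P(x_k,x_k)$. Hence
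\begin{equation}\label{eq:dead}
\sum_{(e,j)\text{ dead}}v_{e,j}\,\nu_{e,j}(x_k)^2\le\sum_e4^{-e}\mu_e(x_k)^2.
\end{equation}

\emph{Bounding $F$.} Given $r$, use $A$ to search for a number $J$ such that
\[
\sum_{e,j\le J}v_{e,j}\,\nu_{e,j}(x_k)^2>\beta_r/2\qquad\text{for all }k\in I_r.
\]
This condition is c.e.\ in $A$ and holds for large $J$, so the search terminates. Suppose that $J<F(r)$. Every live pair in the sum then has $F(e)\le J<F(r)$, and so $e<r$. With \eqref{eq:dead}, this gives
\[
\beta_r/2<\sum_e4^{-e}\mu_e(x_k)^2+\sum_{e<r}\mu_e(x_k)^2\qquad(k\in I_r).
\]
Taking square roots and summing over the block, we find
\[
r=K_r\sqrt{\beta_r/2}
<\sum_{k\in I_r}\Bigl(\sum_e2^{-e}\mu_e(x_k)+\sum_{e<r}\mu_e(x_k)\Bigr)\le1+(r-1),
\]
a contradiction. So $J\ge F(r)$. Thus $A$ computes a function $G\ge F$, and therefore computes $\emptyset''$.
\end{proof}

Taking $A=\emptyset$ shows that certification cannot simply be omitted from Theorem~\ref{thm:datasets}.

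\begin{corollary}
There is an enumeration $\nu$ of all of $\M$ with $\Cl^1_\nu=\Un^1$ but $\Un^n\not\subseteq\Cl^n_\nu$ for every $n\ge2$.
\end{corollary}

Finally, the translation must in general depend on $n$. This follows from the classical uniqueness of de Finetti measures~\citep{Hewitt1955}, which takes the following form here.

\begin{lemma}\label{lem:unique}
If $P_{v,\nu}=P_{w,\mu}$ on all nonempty datasets, then $v$ and $w$ give the same total weight to each nonzero semimeasure.
\end{lemma}
\begin{proof}
Regard each hyperprior as a probability measure on the compact space of functions from strings to $[0,1]$, placing any missing weight at the zero function. The two measures give every monomial the same integral. By the Stone--Weierstrass theorem, they are equal.
\end{proof}

For example, the machines $T$ with $P_T(1)>0$ can be listed computably and include all UTMs. By Corollary~\ref{cor:machines}, they reproduce any enumerable hyperprior on all machines up to any given size. By Lemma~\ref{lem:unique}, they reproduce none at all sizes simultaneously, since they omit the point mass on $0^\infty$.

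\section{Applications}
The results have two consequences for HSI as a model of training.
\begin{enumerate}
\item \textbf{Universal hypotheses suffice for a fixed training budget.} By Corollary~\ref{cor:trained}, restricting the domain to the UTMs $U_{e,k}$ loses no predictive behaviour once the number of training strings is bounded.

\item \textbf{Error bounds for generators outside the domain.} Translate the hyperprior $w_e=2^{-K(e)}$, where $K$ is prefix complexity, to the domain $\nu=\{P_{U_{e,k}}\}$. For each $n$ we obtain an enumerable $v$ with
\[
P_{v,\nu}(X)\ge2^{-K(e)}\prod_{x\in X}\mu_e(x)\qquad\text{for all }e\text{ and all }|X|\le n.
\]
The excess log loss is at most $K(e)$, with no penalty depending on $n$, even when $\mu_e$ is outside the domain. A footnote in Section~3.3 of \citet{Young2026} proposes a constant bound for such generators at all sizes simultaneously. That stronger bound fails: if every $\nu_i(1)>0$, then $P_{v,\nu}(0,\dots,0)\to0$ as the dataset grows, while the point mass on $0^\infty$ gives these datasets probability $1$.
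\end{enumerate}

\subsection{Limitations}
For enumerable hyperpriors and $n\ge2$, we have not characterised the domains with $\Cl^n_\nu=\Un^n$. The sufficient condition of Theorem~\ref{thm:datasets} is stronger than the necessary condition of Theorem~\ref{thm:necessary}(b). Our characterisations of domains cover $n=1$ with enumerable hyperpriors and $n\ge2$ with arbitrary ones. We also give no bound on the running time of the translation.

\section{Related Work}

\subsection{Equivalence of Universal Priors}
\citet{Wood2013} identified Solomonoff priors with universal mixtures. \citet{Sterkenburg2017} showed that any fixed acceptable enumeration represents all of them, even with computable weights summing to $1$. \citet{Young2026}, the closest work to ours, allowed any enumeration containing every universal mixture. All three results concern one string. The decomposition in Lemma~\ref{lem:mix}(a) is the analogue of Solovay domination of enumerable reals, and Theorem~\ref{thm:single}(a) is in the spirit of results on sums of Solovay-complete reals~\citep[see][]{Downey2010}.

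\subsection{Datasets and Moment Problems}
Before HSI, \citet{Solomonoff2008} gave a universal distribution and a convergence theorem for unordered sets of strings. \citet{Vandermeulen2019} proved that, among finite mixtures, one with $m$ components is determined by its law on groups of $2m$ samples. Their lower bounds use linear dependence among tensor powers of measures on a line segment, the same phenomenon that underlies Lemma~\ref{lem:interp}.

Matching priors up to size $n$ is a truncated moment problem. In finite dimensions, standard convexity shows that an interior moment vector can be represented by atoms from any dense set; see \citet{Schmudgen2017} for that theory and \citet{Curto2020} for existence of representing measures in infinite dimensions. Theorem~\ref{thm:datasets} matches infinitely many moments on a prescribed countable set of atoms, with all weights positive and enumerable. The biorthogonal system in Theorem~\ref{thm:necessary}(a) is a classical construction~\citep{Mackey1945}, and part (b) uses the usual norm of a reproducing kernel Hilbert space.

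\subsection{Numberings}
Effective lists of all c.e.\ sets into which standard indices cannot be computably translated go back to \citet{Friedberg1958}. Theorem~\ref{thm:oracle} combines an obstruction of this kind with the standard method of settling times. Its additional step is to recover a bound on the hidden indices from second moments alone.

\section{Conclusion}
The equivalence of HSI domains extends from one string to datasets of every bounded size, and for lists of machines containing all UTMs the translation is constructive. For one string, only combinations of the listed semimeasures matter. From two strings onwards, individual members of the list must approximate every enumerable semimeasure, and translating a hyperprior can require the double jump. When all sizes are considered together, the prior determines the weight of every nonzero semimeasure.

\end{document}
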